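# One-step termination of the sequential subspace projection method for Z-eigenvalues of supersymmetric tensors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The sequential subspace projection method (SSPM) of Hao, Cui and Dai maximizes $\mathcal Ax^m$ over the unit circle of the plane spanned by $x$ and $\mathcal Ax^{m-1}$. We ask for which real tensors its first step gives the largest Z-eigenvalue exactly, for a set of starting points of positive measure. We answer this question for orders three and four in every dimension $n\geqslant3$. In order three, the tensors are those that are rotationally symmetric about a line and the multiples of Cartan's four cubics, in dimensions 5, 8, 14 and 26. In order four there are four families, one of which comes from isoparametric hypersurfaces. For every order we prove a zero-one law: if the maximizers form a set of codimension at least two in the sphere, then the first step succeeds either from almost no starting point or from every starting point that is not an eigenvector. We also characterize the tensors of every order when $n=3$ or $4$.

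KEY WORDS: Z-eigenvalue; supersymmetric tensor; subspace projection; finite termination; eikonal equation; isoparametric polynomial

## 1. INTRODUCTION

Z-eigenvalues of tensors go back to Qi [1] and Lim [2]. The extreme ones determine the best rank one approximation of a supersymmetric tensor and decide whether it is positive definite.

Let $\mathcal A$ be a real supersymmetric tensor of order $m\geqslant3$ and dimension $n\geqslant3$, and let $\mathbb S$ be the unit sphere of $\mathbb R^n$. Write

$$F(x)=\mathcal Ax^m,\qquad g(x)=\mathcal Ax^{m-1},\qquad H(x)=(m-1)\mathcal Ax^{m-2}.$$

Thus $\nabla F=mg$, and the symmetric matrix $H$ is the Jacobian of $g$. We assume throughout that $F$ is not constant on $\mathbb S$. A real number $\lambda$ is a Z-eigenvalue if its set of Z-eigenvectors

$$Z_\lambda=\{p\in\mathbb S:\ g(p)=\lambda p\}\tag{1.1}$$

is nonempty. The largest Z-eigenvalue $\lambda_{\max}$ is the maximum of $F$ on $\mathbb S$.

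Hao, Cui and Dai [3] proposed SSPM for computing $\lambda_{\max}$. From a unit vector $x$ that is not an eigenvector, it moves to a global maximizer of $F$ on the unit circle of the plane

$$\mathcal S(x)=\operatorname{span}\{x,g(x)\}.$$

Thus it takes the best of all steps of the shifted power method [4]. The analysis in [3] gives linear convergence under a second order condition. Sometimes the method does much better. For example, let $F(X)=\operatorname{tr}X^3$ on the traceless symmetric $3\times3$ matrices. Then $\mathcal S(X)$ consists of all traceless matrices that are diagonal in an eigenbasis of $X$, so the first step reaches a global maximizer.

The aim of this paper is to find out which tensors behave in this way. For a symmetric matrix the answer is elementary: it must have exactly two distinct eigenvalues. For tensors, suppose that the starting point is uniformly distributed on $\mathbb S$ and that arithmetic is exact. We prove the following.

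- For $m=3$, the first step gives $\lambda_{\max}$ with positive probability if and only if $F$ is rotationally symmetric about a line or is a multiple of a Cartan cubic (Theorem 4.1).
- For $m=4$, this happens if and only if $\lambda_{\max}\|x\|^4-F(x)$ belongs to one of four explicit families (Theorem 5.4 and Corollary 5.5).
- For every $m$, if $\dim Z_{\lambda_{\max}}\leqslant n-3$, then the probability is 0 or 1 (Theorem 3.1). If also $\dim Z_{\lambda_{\max}}\leqslant1$, then it is 1 exactly when $F$ is rotationally symmetric about a line or plane consisting of multiples of maximizers (Theorem 3.2).

The closest earlier results concern *eikonal* forms, which satisfy

$$\|\nabla F(x)\|^2=m^2\|x\|^{2m-2}.\tag{1.2}$$

We call an eikonal form a *Cartan–Münzner form* if it is nonconstant on $\mathbb S$ and $\Delta F$ is a multiple of $\|x\|^{m-2}$. These forms define the isoparametric hypersurfaces of spheres [5, 6]. For $m=3$ and $n\geqslant 3$, there are four of them up to orthogonal equivalence, the *Cartan cubics*, with $n=5,8,14,26$. The first is a multiple of the example above.

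Tkachev classified the eikonal cubics [7] and quartics [8], and then the eikonal forms of all degrees [9] by means of Wang's theorem on transnormal functions [10]. These results assume a differential equation that makes the gradient curves great circles. Our hypothesis is strictly weaker, since it only asks that some of the circles tangent to the gradient meet the set of eigenvectors. The theorems of [7, 8] enter at the end of our proofs, in the cases where we have derived (1.2). We know of no earlier classification under the weaker hypothesis.

Section 2 describes the geometry of a successful first step. Section 3 treats general orders, and Sections 4 and 5 treat orders three and four. Examples are given in Section 6, and the last section lists what remains open.

## 2. THE FIRST STEP OF SSPM

Subsection 2.1 formulates the problem and recalls the facts on eikonal forms that we need. Subsection 2.2 proves two lemmas on which the later sections rest.

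### 2.1. Description of the problem

Let $\Omega$ be the set of unit vectors that are not Z-eigenvectors. It is open and has full measure in $\mathbb S$. Put

$$\Omega_\lambda=\{x\in\Omega:\ \mathcal S(x)\cap Z_\lambda\neq\emptyset\}.$$

We say that $\lambda$ is *captured* if $\Omega_\lambda$ has positive measure. The first step from $x$ gives $\lambda_{\max}$ exactly when $x\in\Omega_{\lambda_{\max}}$. There are finitely many Z-eigenvalues. Hence, if the first step reaches any eigenvector with positive probability, then some eigenvalue is captured.

There are two simple sources of examples. First, call $F$ *symmetric about a subspace* $V\ne\{0\}$ if it is invariant under all orthogonal maps that fix $V$ pointwise. In this case the projections of $x$ and $g(x)$ on $V^\perp$ are linearly dependent. So $\mathcal S(x)$ contains a nonzero vector of $V$ for every $x\in\Omega$.

Second, *an eikonal form has $\lambda_{\max}=1$ and $\Omega_1=\Omega$.* Indeed, by (1.2) we have $|F|\leqslant 1$ on $\mathbb S$, and $\frac1m\arccos F$ has a spherical gradient of unit length on $\Omega$. The gradient curves of this function are therefore geodesics. Thus $F=\cos m(\theta-\theta_0)$ on an arc of the circle $\mathcal S(x)\cap\mathbb S$, and by analyticity on the whole circle.

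**Theorem 2.1** ([7, Theorem 1.1], [8, Theorem 1.3])

(a) An eikonal cubic is orthogonally equivalent to $x_n^3-3x_n(x_1^2+\dots+x_{n-1}^2)$ or is a Cartan cubic.

(b) An eikonal quartic is a Cartan–Münzner form or equals $\pm(\|x\|^4-8\|x'\|^2\|x''\|^2)$, where $x=x'+x''$ is a possibly trivial orthogonal splitting of the variables.

### 2.2. A geometrical view of the first step

Suppose that $\lambda$ is captured. The semialgebraic set $\Omega_\lambda$ then has interior points. By semialgebraic choice and stratification [11], there are a connected open set $U\subset\Omega_\lambda$ and an analytic map $p:U\to Z_\lambda$ with $p(x)\in\mathcal S(x)$. After shrinking $U$, this map is a submersion onto a connected submanifold $M$ of $\mathbb S$, of dimension $r\leqslant\dim Z_\lambda\leqslant n-2$. Since $x$ is not an eigenvector,

$$g(x)=\alpha(x)x+\beta(x)p(x),\qquad\beta(x)\neq0,\tag{2.3}$$

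with $\alpha,\beta$ analytic on $U$. We shall shrink $U$ and $M$ further when convenient.

For $p\in M$, let $T_p$ be the tangent space of $M$, and put

$$V_p=\mathbb Rp\oplus T_p,\qquad N_p=V_p^\perp,\qquad k=\dim N_p=n-1-r.$$

Let $\mathrm{II}$ be the second fundamental form of $M$ in $\mathbb S$. For $\nu\in N_p$, define the symmetric operator $W_\nu$ on $T_p$ by $\langle W_\nu v,v'\rangle=\langle\mathrm{II}(v,v'),\nu\rangle$. To *differentiate along* $v\in T_p$ means to move $p$ with velocity $v$ while transporting tangent vectors $v'$ and normal vectors $\nu$ in parallel. Then

$$\dot p=v,\qquad\dot v'=-\langle v,v'\rangle p+\mathrm{II}(v,v'),\qquad\dot\nu=-W_\nu v.\tag{2.4}$$

The next lemma shows that the level sets of $F$ contain round spheres. Its local part is an instance of the classical geometry of envelopes of spheres; see [12].

**Lemma 2.2**
Suppose that $k\geqslant2$. After shrinking $U$, the following holds for each $x\in U$. Let $p,\alpha,\beta$ be the values at $x$, let $w$ be the projection of $x$ on $V_p$, and let $s=\|x-w\|$. Then $s>0$, and

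$$g(w+\nu)=\alpha\,(w+\nu)+\beta p\qquad\text{for all }\nu\in N_p\text{ with }\|\nu\|=s.\tag{2.5}$$

For these $\nu$ we have $H(w+\nu)\eta=\alpha\eta$ whenever $\eta\in N_p\cap\nu^\perp$. Moreover, if $J$ is a skew-symmetric matrix that vanishes on $V_p$, then the function $\alpha$ is constant along $e^{tJ}x$ for small $t$.

*Proof*
Differentiating (2.3) in a direction $\xi\perp x$ gives

$$(H(x)-\alpha I)\xi=d\alpha(\xi)x+d\beta(\xi)p+\beta\,dp(\xi).\tag{2.6}$$

Let $\eta\in N_p\cap x^\perp$. It is orthogonal to the right side of (2.6), and also to $(H(x)-\alpha I)x\in\mathcal S(x)$. By symmetry, $(H(x)-\alpha I)\eta=0$. Taking $\xi=\eta$, we obtain

$$d\alpha(\eta)x+d\beta(\eta)p+\beta\,dp(\eta)=0.\tag{2.7}$$

Let $P_x$ be the orthogonal projector on $N_{p(x)}$. Suppose that $P_xx=0$ throughout $U$. Then (2.7) shows that $dp$ maps $N_p$ into the line $\mathcal S(x)\cap p^\perp$. As $k\geqslant2$, some nonzero $\eta\in N_p$ has $dp(\eta)=0$. Differentiating $P_xx=0$ in this direction gives $\eta=0$, a contradiction. So we may assume that $s>0$ on $U$, and then (2.7) forces $d\alpha(\eta)=d\beta(\eta)=0$ and $dp(\eta)=0$.

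The vector field $z\mapsto P_zJP_zz$ takes its values in $N_{p(z)}\cap z^\perp$. Hence $p,\alpha,\beta$ are constant on its trajectory through $x$, and this trajectory is $e^{tJ}x$. The identity $g(e^{tJ}x)=\alpha e^{tJ}x+\beta p$ extends to all $t$ by analyticity. Every point $w+\nu$ lies on such a curve, which proves (2.5). Differentiating (2.5) with respect to $\nu$ gives the assertion on $H$. □

Extend $\alpha$ to the open cone $\widehat U$ over $U$ as a homogeneous function of degree $m-2$.

**Lemma 2.3**
Suppose that $k\geqslant2$. There is an irreducible polynomial $D(x,t)$, monic in $t$, with $D(x,\alpha(x))=0$ on $\widehat U$. It divides $\det(tI-H(x))$ and every other polynomial that vanishes for $t=\alpha(x)$, $x\in\widehat U$. If $d=\deg_tD$, then the coefficient of $t^{d-j}$ is a form of degree $j(m-2)$.

*Proof*
The analytic functions on $\widehat U$ form an integral domain containing $\mathbb R[x]$. By Lemma 2.2, $\alpha$ is a root of the monic polynomial $\det(tI-H(x))$. Let $D$ be its minimal polynomial over $\mathbb R(x)$. Gauss's lemma shows that $D\in\mathbb R[x][t]$, and division with remainder gives the divisibility assertion. Uniqueness of the minimal polynomial gives $D(\rho x,\rho^{m-2}t)=\rho^{d(m-2)}D(x,t)$ for $\rho>0$. □

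*Remark 1*
Suppose that $k\geqslant 2$ and that $V_p=V$ does not depend on $p$. By (2.3), $\langle g(x),Jx\rangle=0$ on $U$ for every skew-symmetric $J$ vanishing on $V$. This identity extends to $\mathbb R^n$, so $F$ is symmetric about $V$.

## 3. TERMINATION ANALYSIS FOR GENERAL ORDER

In this section we prove the zero-one law and then treat small sets of eigenvectors.

**Theorem 3.1**

(a) If $\dim Z_\lambda=n-2$, then $\lambda$ is captured.

(b) If $\dim Z_\lambda\leqslant n-3$ and $\lambda$ is captured, then $\Omega_\lambda=\Omega$. More precisely, for every $x\in\Omega$ the matrix $H(x)$ has an eigenvalue $t$ such that $g(x)-tx$ is a nonzero multiple of a vector in $Z_\lambda$.

*Proof*
(a) Let $\rho$ be the signed distance in $\mathbb S$ to an analytic hypersurface contained in $Z_\lambda$. Near a suitable point of this hypersurface, $F-\lambda=\rho^ju$ with $u$ analytic and nowhere zero. For $\rho\neq0$, the spherical gradient of $F$ is a nonzero multiple of $ju\nabla\rho+\rho\nabla u$. The latter field is analytic and transversal to the hypersurface. By the implicit function theorem, the great circle tangent to it at any nearby point meets the hypersurface.

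(b) Here $k\geqslant2$. A nonzero vector $y$ is a multiple of a vector in $Z_\lambda$ if and only if $\|y\|^2g(y)=F(y)y$ and

$$F(y)=\lambda\|y\|^m\quad(m\text{ even}),\qquad F(y)^2=\lambda^2\|y\|^{2m}\quad(m\text{ odd}).$$

Substitute $y=g(x)-tx$. The resulting polynomial equations hold for $t=\alpha(x)$, $x\in\widehat U$. By Lemma 2.3 they hold whenever $D(x,t)=0$.

Now take any $x\in\Omega$ and any root $t$ of $D(x,\cdot)$. This root is an eigenvalue of the real symmetric matrix $H(x)$, so it is real. Finally, $g(x)-tx\neq0$ because $x\in\Omega$. □

**Theorem 3.2**
Suppose that $\dim Z_\lambda\leqslant\min\{1,n-3\}$. Then $\lambda$ is captured if and only if $F$ is symmetric about a subspace of dimension one or two that consists of multiples of vectors in $Z_\lambda$.

*Proof*
Sufficiency was shown in Subsection 2.1. For necessity, note that $k\geqslant2$. If $r=0$, apply Remark 1. Let $r=1$.

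The tangent space at $x$ to a level set of $F|_{\mathbb S}$ is $\mathcal S(x)^\perp$. Suppose that $dp$ vanishes on this space for all $x\in U$. Then $p$ and $\langle x,p\rangle$ are locally constant on the level sets in $U$, so these sets are open pieces of hyperplane sections of $\mathbb S$. Since $r=1$, we can choose two sections with independent normals $p_1,p_2$ and different values of $F$. Each value persists on all complex points of its section. But the equations $x^Tx=1$, $p_1^Tx=c_1$, $p_2^Tx=c_2$ have a common complex solution, which is a contradiction.

After shrinking $U$, each $x\in U$ therefore has a direction $\xi\perp\mathcal S(x)$ such that $v=dp(\xi)$ is a unit vector. Move $x$ with velocity $\xi$. For $\nu\in N_p$ with $\|\nu\|=s$, put

$$x_\nu(t)=w(t)+\frac{s(t)}{s}\nu(t),\qquad\xi_\nu=\dot x_\nu(0),\qquad v_\nu=v-\frac{\langle v,w\rangle}{s^2}\nu,$$

where $\nu(t)$ is parallel. We have $\|x_\nu(t)\|=1$ and $\langle x_\nu(t),p(t)\rangle=\langle x(t),p(t)\rangle$. It follows that $\xi_\nu$ is orthogonal to $w+\nu$ and to $p$. The same is true of $v_\nu$. Thus $\xi_\nu-\langle\xi_\nu,v\rangle v_\nu$ lies in $N_p\cap\nu^\perp$, where $H(w+\nu)-\alpha I$ vanishes.

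Differentiate (2.5) along $x_\nu(t)$ and take the inner product with $v_\nu$. This gives

$$\big(\langle\dot w,v\rangle-\langle\mathrm{II}(v,v),\nu\rangle\big)\,\big\langle(H(w+\nu)-\alpha I)v_\nu,v_\nu\big\rangle=\beta\neq0.\tag{3.8}$$

On each great circle of the sphere $\|\nu\|=s$, both factors are real trigonometric polynomials. Their degrees add, so both are constant. Hence $\mathrm{II}=0$, and $M$ is an arc of a great circle. The whole circle lies in $Z_\lambda$ by analyticity, and Remark 1 applies. □

*Remark 2*
For $n=3$ or $4$, Theorems 3.1(a) and 3.2 cover every Z-eigenvalue of a tensor of any order.

## 4. THIRD-ORDER TENSORS

For $m=3$, a step of SSPM always produces a positive value of $F$. So the following theorem covers one-step termination at any eigenvector. As in the work of Krasnov and Tkachev [13], we regard eigenvectors as idempotents of a commutative algebra.

**Theorem 4.1**
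Let $m=3$. The following statements are equivalent.

(a) Some nonzero Z-eigenvalue is captured.

(b) SSPM gives $\lambda_{\max}$ in one step from every $x\in\Omega$.

(c) Either $F(x)=c_1\ell(x)^3+c_2\ell(x)\|x\|^2$ for a linear form $\ell$ and constants $c_1,c_2$, or $n\in\{5,8,14,26\}$ and $F$ is a multiple of a Cartan cubic.

*Proof*
The forms of the first kind in (c) are the cubics that are symmetric about a line. Every $\mathcal S(x)$ contains that line, so $F$ takes all its values on the unit circle of $\mathcal S(x)$. Cartan cubics and their negatives are eikonal. Hence (c) implies (b), and clearly (b) implies (a).

Assume (a), and scale $\mathcal A$ so that $\lambda=1$. If $r=0$, Remark 1 gives (c). Let $r\geqslant1$. Write $x\circ y=\mathcal Axy$, so that $\langle x\circ y,z\rangle$ is symmetric in its three arguments. For $p\in M$ we have $p\circ p=p$, and hence $2p\circ v=v$ for $v\in T_p$. Multiplication by $p$ therefore preserves $V_p$ and $N_p$.

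If $k\geqslant2$, the parts of (2.5) that are odd and even in $\nu$ give, for all $\nu\in N_p$,

$$2w\circ\nu=\alpha\nu,\qquad\nu\circ\nu=\|\nu\|^2e,\qquad\text{where }s^2e=\alpha w+\beta p-w\circ w.\tag{4.9}$$

If $k=1$, define $e$ by the middle equation. In both cases, $p\circ\nu=\mu\nu$ on $N_p$, where $\mu=\langle e,p\rangle$. Put $\kappa=1-2\mu$.

Differentiating $2p\circ v'=v'$ along $v$ yields

$$2v\circ v'=\langle v,v'\rangle p+\kappa\,\mathrm{II}(v,v').\tag{4.10}$$

In particular, $\langle v\circ v,v\rangle=0$. Differentiating this identity along an arbitrary tangent vector gives

$$\kappa W_{\mathrm{II}(v,v)}v=\|v\|^2v,\qquad\text{and hence}\qquad\kappa\|\mathrm{II}(v,v)\|^2=\|v\|^4.\tag{4.11}$$

*Case 1: $k\geqslant2$.* Let $u$ be the component of $w$ in $T_p$. By (4.9) and (4.10),

$$0=\langle2w\circ\nu,u\rangle=\kappa\langle\mathrm{II}(u,u),\nu\rangle\qquad(\nu\in N_p).$$

So $u=0$ by (4.11). Then (4.9) gives $\nu\circ\nu=\mu\|\nu\|^2p$. Together with (4.10), this implies $2v\circ\nu=\kappa W_\nu v$.

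Differentiate $\nu\circ\nu=\mu\|\nu\|^2p$ along $v$ and take the tangential part. We obtain $\kappa W_\nu^2=-\mu\|\nu\|^2I$. Apply this to a unit vector $v$ with $\nu=\mathrm{II}(v,v)$. By (4.11) it becomes $1/\kappa=-\mu/\kappa$, so $\mu=-1$ and $\kappa=3$. For $x=tp+v+\nu$ we now have

$$x\circ x=\big(t^2+\tfrac12\|v\|^2-\|\nu\|^2\big)p+\big(tv+3W_\nu v\big)+\big(\tfrac32\mathrm{II}(v,v)-2t\nu\big).$$

Here $3\|W_\nu v\|^2=\|\nu\|^2\|v\|^2$ and $3\|\mathrm{II}(v,v)\|^2=\|v\|^4$. Adding the squared norms of the three terms gives $\|x\circ x\|^2=\|x\|^4$. Thus $F$ is eikonal, and Theorem 2.1(a) gives (c).

*Case 2: $k=1$.* Let $\nu$ be a unit normal field. By (4.11), $W_\nu=aI$ with $\kappa a^2=1$. Put $b=1/a$. Then $b^2=1-2\mu$, and $b=2\langle v\circ v,\nu\rangle$ for every unit tangent vector $v$.

Differentiating $\mu=\langle p\circ\nu,\nu\rangle$ and $b=2\langle v\circ v,\nu\rangle$ along $v$ gives $\dot\mu=\langle e,v\rangle$ and $\dot b=4a\langle e,v\rangle$. Since $b\dot b=-\dot\mu$, it follows that $\langle e,v\rangle=0$. One more differentiation gives $-1-\mu+a\langle e,\nu\rangle=0$. Consequently, for all $v\in T_p$ and all real $t,\tau$,

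$$F(tp+v+\tau\nu)=t^3+3\mu t\tau^2+(1+\mu)b\tau^3+\tfrac32(t+b\tau)\|v\|^2.$$

Put $\ell=t+b\tau$ and use $\mu=(1-b^2)/2$. The right side becomes $\frac32\ell\|x\|^2-\frac12\ell^3$, which proves (c). □

## 5. FOURTH-ORDER TENSORS

We list four families in Subsection 5.1. Subsection 5.2 treats forms without repeated factors, and Subsection 5.3 completes the classification.

### 5.1. Four families of quartics

Let $m=4$. Given $\lambda$, put

$$G(x)=\lambda\|x\|^4-F(x)=\mathcal Tx^4,$$

with $\mathcal T$ supersymmetric. The tensors $\mathcal A$ and $\mathcal T$ have the same planes $\mathcal S(x)$, and $Z_\lambda=\{p\in\mathbb S:\mathcal Tp^3=0\}$. In this section, $g,H,\alpha,\beta$ and $D$ refer to $\mathcal T$ and its eigenvalue 0. Thus $g(x)=\mathcal Tx^3$ and $H(x)=3\mathcal Tx^2$.

In the following list, $q$ is a quadratic form, $P$ is an orthogonal projector, and $c$ is a real number.

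(I) $G=\ell^2q$, where $\ell$ is a linear form.

(II) $G=\pm q^2$, where $q$ is indefinite.

(III) $G(x)=\|Px\|^2\big(c\|Px\|^2+q(x-Px)\big)$, where $2\leqslant\operatorname{rank}P\leqslant n-1$.

(IV) $G(x)=c\big(\|Px\|^4-C(Px)\big)$, where $C$ is a Cartan–Münzner quartic on the range of $P$. Here $P=I$ is allowed.

### 5.2. Forms without repeated factors

**Assumption 5.1**
The eigenvalue $\lambda$ is captured, and $G$ has no repeated nonconstant factor in $\mathbb R[x]$.

Under this assumption, the components of $g$ have no common factor. Indeed, an irreducible common factor would divide $G=\langle g,x\rangle$ and all its derivatives, so its square would divide $G$. Hence $\dim Z_\lambda\leqslant n-3$ and $k\geqslant2$.

Both $\mathcal T(g-tx)^3$ and $G(g-tx)$ vanish at $t=\alpha$, the latter to second order. By Lemma 2.3,

$$D\mid\mathcal T(g-tx)^3,\qquad D^2\mid G(g-tx).\tag{5.12}$$

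The last polynomial has leading term $G(x)t^4$. Therefore $d=\deg_tD$ is 1 or 2.

**Lemma 5.2**
Under Assumption 5.1, if $d=2$, then $G$ is of type (III) or (IV).

*Proof*
Write $D=t^2-2qt+b$, where $q(x)=\langle Qx,x\rangle$ with $Q$ symmetric, and $b$ is a quartic form. Substituting $t=-1/\tau$ in (5.12) gives

$$G(x+\tau g)=G\cdot(1+2q\tau+b\tau^2)^2,\qquad\mathcal T(x+\tau g)^3=(1+2q\tau+b\tau^2)(g+\tau h),\tag{5.13}$$

for some polynomial vector $h(x)$. Take the coefficient of $\tau$ in the first identity, and then its gradient. We obtain

$$\|g\|^2=qG,\qquad Hg=G\,Qx+2qg.\tag{5.14}$$

The coefficients of $\tau$ and $\tau^2$ in the second identity now give $h=G\,Qx$ and

$$3\mathcal Txg^2=bg+2qG\,Qx.\tag{5.15}$$

The inner product of (5.15) with $x$ is $\langle Hg,g\rangle$. Comparing with (5.14), we find that $b=\langle Qx,g\rangle$.

Differentiate the second identity in (5.14) in the direction $g$:

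$$6\mathcal Txg^2+H^2g=4\|g\|^2Qx+G\,Qg+4bg+2qHg.$$

By (5.14) and (5.15), this reduces to $G\,(HQx-Qg)=2bg$. The components of $g$ have no common factor, so $G$ divides $b$. Thus $b=cG$ for a constant $c$, and

$$HQx-Qg=2cg.$$

On the other hand, the gradient of $\langle Qx,g\rangle=cG$ is $HQx+Qg=4cg$. Subtracting gives $Qg=cg$.

Let $P$ be the orthogonal projector on $\ker(Q-cI)$. Since $g$ takes its values in this space, $G(x)=G(Px)$. Then $q=\|g\|^2/G$ also depends only on $Px$, so $q=c\|Px\|^2$ and $c\neq0$. On the range of $P$, put $C=\|x\|^4-2G/c$. By (5.14),

$$\tfrac1{16}\|\nabla C\|^2=\|x\|^6-\frac4c\|x\|^2G+\frac4{c^2}\|g\|^2=\|x\|^6.$$

Apply Theorem 2.1(b). If $C$ is a Cartan–Münzner form, then $G$ is of type (IV). Otherwise $G$ equals $4c\|x'\|^2\|x''\|^2$ or $c(\|x'\|^2-\|x''\|^2)^2$. Assumption 5.1 leaves only the first possibility, with both summands of dimension at least two. This form is of type (III). □

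The next proof studies the normals to the image of a degenerate polynomial map. This device comes from the work of Gordan and Noether on vanishing Hessians [14].

**Lemma 5.3**
Under Assumption 5.1, if $d=1$, then $G$ is of type (III).

*Proof*
Now $\alpha(x)=\langle Bx,x\rangle$ for a symmetric matrix $B$. By (5.12), the cubic map

$$y(x)=g(x)-\alpha(x)x$$

satisfies $\mathcal Ty(x)^3=0$ for all $x$. On $\widehat U$ its Jacobian has range $V_p$, so its maximal rank is $r+1$. The real Zariski closure $X$ of its image is therefore an irreducible cone of dimension $r+1$.

The preimage of the singular set of $X$ is a proper algebraic set. After shrinking $U$, every nonzero multiple of a point $p\in M$ is thus a nonsingular point of $X$, with normal space $N_p$. If $y(x)$ is any nonsingular point and $\eta$ is normal to $X$ there, then $\eta$ is orthogonal to the range of the Jacobian of $y$ at $x$. That is,

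$$3\mathcal Tx^2\eta=\alpha(x)\eta+2\langle x,\eta\rangle Bx.\tag{5.16}$$

By Lemma 2.2 and analyticity, $\alpha$ is constant on each sphere in (2.5). Hence $y=\beta p$ on that sphere, and $\langle B\nu,\nu\rangle=\gamma\|\nu\|^2$ on $N_p$ for some $\gamma=\gamma(p)$. The odd part of (2.5) is

$$3\mathcal Tw^2\nu+\mathcal T\nu^3=\alpha\nu\qquad(\|\nu\|=s).\tag{5.17}$$

The odd part of (5.16), with $x=w+\nu$ and $\eta=\nu$, is $3\mathcal Tw^2\nu+3\mathcal T\nu^3=\alpha\nu+2s^2B\nu$. Subtracting, we obtain

$$\mathcal T\nu^3=\|\nu\|^2B\nu\qquad(\nu\in N_p).\tag{5.18}$$

Differentiating along $v$ gives $3\mathcal T\nu^2(W_\nu v)=\|\nu\|^2BW_\nu v$. Take the inner product with $\nu$ and use (5.18). It follows that

$$\langle B\nu,W_\nu v\rangle=0\qquad(\nu\in N_p,\ v\in T_p).\tag{5.19}$$

*Step 1: $\alpha$ does not vanish identically on $M$.* Suppose that it does. Then $\sigma=Bp$ lies in $N_p$. Put $K=\mathcal Tp^2$. Differentiating $\mathcal Tp^3=0$ shows that $K$ vanishes on $V_p$. Differentiating $Kv'=0$ along $v$ gives $2\mathcal Tpvv'=-K\dot v'$. Thus

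$$\mathcal Tpw^2\in\operatorname{range}K\subset N_p.$$

Let $\xi$ be a unit eigenvector of $K$ with eigenvalue $\theta\neq0$. Since $y(p)=0$, the vector

$$z=\lim_{\varepsilon\to0}\frac{y(p+\varepsilon\xi)}{\varepsilon}=3\theta\xi-2\langle\sigma,\xi\rangle p$$

satisfies $\mathcal Tz^3=0$. By (5.18),

$$0=\langle\mathcal Tz^3,p\rangle=27\theta^3\langle\sigma,\xi\rangle-54\theta^3\langle\sigma,\xi\rangle.$$

So $\sigma$ is orthogonal to the range of $K$. The inner product of (5.17) with $p$ is

$$3\langle\mathcal Tpw^2,\nu\rangle+s^2\langle\sigma,\nu\rangle=0.$$

Choosing $\nu$ parallel to $\sigma$ shows that $\sigma=0$.

Hence $M\subset\ker B$, and so $\operatorname{range}B\subset N_p$. It follows that $B=\gamma P$, where $P$ projects on the range of $B$. Also $Py=0$ on $\widehat U$, and thus everywhere. Integrating $Pg=\gamma\|Px\|^2Px$ gives

$$G(x)=\gamma\|Px\|^4+G(x-Px).$$

Suppose that $G$ does not vanish on $\ker P$. A maximizer $z$ of $|G|$ on the unit sphere of $\ker P$ then has $y(z)=g(z)=G(z)z\neq0$, which contradicts $\mathcal Ty(z)^3=0$. Therefore $G=\gamma\|Px\|^4$, contrary to Assumption 5.1.

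*Step 2: the normal spaces lie in one eigenspace of $B$.* By Step 1, we may assume that $\alpha(p)\neq0$ on $M$. Then $y(p)=-\alpha(p)p$ is a nonsingular point of $X$, so (5.16) holds for all $x$ near $p$. At $x=p$ it gives

$$3\mathcal Tp^2\eta=\alpha(p)\eta\qquad(\eta\in N_p).\tag{5.20}$$

For $\nu\in N_p$, the curve $y(p+t\nu)$ therefore has the radial velocity $-2\langle Bp,\nu\rangle p$ at $t=0$. The normal spaces of a cone are constant along rays, so the normal projector along this curve has derivative zero at $t=0$. Differentiating (5.16) at $x=p+t\nu$, $t=0$, yields

$$3\mathcal Tp\nu\eta=\langle Bp,\nu\rangle\eta+\langle\nu,\eta\rangle Bp\qquad(\nu,\eta\in N_p).$$

The left side is symmetric in $\nu$ and $\eta$, and $k\geqslant2$. Hence

$$\langle Bp,\nu\rangle=0,\qquad3\mathcal Tp\nu^2=\|\nu\|^2Bp.\tag{5.21}$$

Let $u$ be the component of $Bp$ in $T_p$. Differentiating the first identity in (5.21) gives $\langle B\nu,v\rangle=\langle W_\nu u,v\rangle$, and so $B\nu=\gamma\nu+W_\nu u$. Now (5.19) with $v=u$ shows that $W_\nu u=0$. Thus $\gamma(p)$ is an eigenvalue of $B$, and it is constant by continuity. All the spaces $N_p$ lie in $Y=\ker(B-\gamma I)$.

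*Step 3: the normal spaces are constant.* From (5.18), (5.20) and (5.21) we obtain

$$y(p+\nu)=-\alpha(p)p+\|\nu\|^2(B-\gamma I)p\qquad(p\in M,\ \nu\in N_p).\tag{5.22}$$

Suppose that some $W_\nu$ is nonzero. After rescaling $\nu$, there is a unit vector $v$ with $W_\nu v=v$. Differentiate along $v$. By (2.4), the point $p+\nu$ has velocity zero. Also $v=-\dot\nu\in Y$. Keeping the vector $v$ fixed, (5.22) gives

$$\langle y(p+\nu),v\rangle=-\alpha(p)\langle p,v\rangle.$$

The left side has derivative zero, whereas the right side has derivative $-\alpha(p)\neq0$. This contradiction shows that all $W_\nu$ vanish, so $N_p$ is constant.

Let $P$ be the orthogonal projector on $N_p$. Then $G$ vanishes on $\ker P=V_p$, and $Py=0$ identically. So

$$Pg(x)=\big(\gamma\|Px\|^2+\alpha(x-Px)\big)Px.$$

Integration gives $G(x)=\|Px\|^2\big(\gamma\|Px\|^2+2\alpha(x-Px)\big)$, which is of type (III). □

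### 5.3. The classification

**Theorem 5.4**
Let $m=4$. A real number $\lambda$ is a captured Z-eigenvalue if and only if $G=\lambda\|x\|^4-F$ is of type (I), (II), (III) or (IV). For types (I), (III) and (IV) we have $\Omega_\lambda=\Omega$. For type (II), we have $\Omega_\lambda=\Omega$ if $q$ has no two distinct nonzero eigenvalues of the same sign. Otherwise, both $\Omega_\lambda$ and its complement have positive measure.

*Proof*
Suppose that $\lambda$ is captured. If $G$ has no repeated factor, apply Lemmas 5.2 and 5.3. Otherwise $G$ is of type (I) or (II), or $G=\pm\langle Qx,x\rangle^2$ with $Q$ semidefinite. In the last case, $\mathcal S(x)=\operatorname{span}\{x,Qx\}$ meets $\ker Q$ nontrivially for $x\in\Omega_\lambda$. Thus $Qx$ and $Q^2x$ are linearly dependent on a set of positive measure, and hence everywhere. So $Q$ is a multiple of a projector $P\neq I$, and $G$ is of type (I) or (III).

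We turn to the converse. For type (I), every plane meets $\ker\ell$ nontrivially, and $g$ vanishes there. For type (III), $G$ is symmetric about $\ker P$, and $g$ vanishes there.

For type (IV), $G$ does not change sign, so $g$ vanishes at all its zeros. We have $P\mathcal S(x)=\operatorname{span}\{Px,g(Px)\}$. If this space has dimension less than two, then $\mathcal S(x)$ meets $\ker P$ nontrivially. Otherwise it is a search plane of the eikonal form $C$, so it contains a unit vector at which $C=1$. In both cases $G$ has a nontrivial zero in $\mathcal S(x)$.

For type (II), $\lambda$ is captured by Theorem 3.1(a). Take orthonormal coordinates with $q=\sum\mu_ix_i^2$, and let $Q=\operatorname{diag}(\mu_i)$. A point $x\in\Omega$ belongs to $\Omega_\lambda$ exactly when $q$ is not definite on $\operatorname{span}\{x,Qx\}$. This means that

$$\langle Qx,x\rangle\langle Q^3x,x\rangle-\langle Q^2x,x\rangle^2=\sum_{i<j}\mu_i\mu_j(\mu_i-\mu_j)^2x_i^2x_j^2\leqslant0.$$

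The inequality holds everywhere if no two distinct nonzero $\mu_i$ have the same sign. Otherwise it fails on a nonempty open set. □

A Z-eigenvalue $\lambda$ is the largest one exactly when $G\geqslant0$. We therefore have the following answer for order four.

**Corollary 5.5**
Let $m=4$. The first step of SSPM gives $\lambda_{\max}$ with positive probability if and only if $F=\lambda\|x\|^4-G$ for some real $\lambda$ and some nonnegative form $G$ of type (I), (II), (III) or (IV).

*Remark 3*
Type (II) shows that the restriction on $\dim Z_\lambda$ in Theorem 3.1(b) cannot be dropped. The corresponding results for the smallest Z-eigenvalue follow by replacing $\mathcal A$ with $-\mathcal A$.

## 6. EXAMPLES

We first consider the test problems of [3], and then two families on which SSPM is exact.

**Example 6.1**
The tensors in Examples 5.1 and 5.3 of [3] are orthogonally similar to diagonal tensors with positive diagonal entries. They have finitely many Z-eigenvectors, and these span $\mathbb R^n$. Symmetry about a line would produce infinitely many. By Theorem 3.2, no eigenvalue is captured.

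The form in Example 5.2 of [3] is $\ell_1^3\ell_2$, where $\ell_1,\ell_2$ are independent linear forms. It is of type (I) with $\lambda=0$, so every search plane contains an exact eigenvector for this eigenvalue. The eigenvalue is not extreme, because the form takes both signs.

**Example 6.2**
Let $E_0,\dots,E_j$ be symmetric matrices with $E_aE_b+E_bE_a=2\delta_{ab}I$, and let $F(x)=\sum_a\langle E_ax,x\rangle^2$. The form $\|x\|^4-2F$ is eikonal [15], and so is its negative. If $F$ is not constant on $\mathbb S$, every search plane therefore contains eigenvectors for both extreme Z-eigenvalues, 0 and 1.

**Example 6.3**
Let $F(X)=-\det(X^TX)$ on $\mathbb R^{a\times b}$, where $a\geqslant b\geqslant2$. This form has order $2b$, and $\lambda_{\max}=0$. For $X\in\Omega$, its gradient is a nonzero multiple of $X(X^TX)^{-1}$. If $\sigma$ is a singular value of $X$, then $X-\sigma^2X(X^TX)^{-1}$ is a nonzero rank-deficient matrix in $\mathcal S(X)$. Hence the first step always gives $\lambda_{\max}$.

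## 7. CONCLUSIONS AND DISCUSSIONS

We have determined all tensors of orders three and four for which one step of SSPM finds an extreme Z-eigenvalue with positive probability. For arbitrary order, a positive probability implies success from every $x\in\Omega$, unless the corresponding eigenvectors fill a hypersurface of the sphere. Outside that exceptional case, an extreme eigenvector is obtained by one shifted power step whose shift is, up to sign, an eigenvalue of $(m-1)\mathcal Ax^{m-2}$.

Two questions are not settled here. The first is the classification for $m\geqslant5$ when $2\leqslant\dim Z_\lambda\leqslant n-3$. It must include the forms of Example 6.3 with $a>b\geqslant3$. The second is whether SSPM can terminate after several steps with positive probability on a tensor for which it almost never terminates after one.

## REFERENCES

1. Qi LQ. Eigenvalues of a real supersymmetric tensor. *Journal of Symbolic Computation* 2005; **40**:1302–1324.
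2. Lim LH. Singular values and eigenvalues of tensors: a variational approach. In *Proceedings of IEEE CAMSAP'05*, 2005; 129–132.
3. Hao CL, Cui CF, Dai YH. A sequential subspace projection method for extreme Z-eigenvalues of supersymmetric tensors. *Numerical Linear Algebra with Applications* 2015; **22**:283–298.
4. Kolda TG, Mayo JR. Shifted power method for computing tensor eigenpairs. *SIAM Journal on Matrix Analysis and Applications* 2011; **32**:1095–1124.
5. Cartan É. Sur des familles remarquables d'hypersurfaces isoparamétriques dans les espaces sphériques. *Mathematische Zeitschrift* 1939; **45**:335–367.
6. Münzner HF. Isoparametrische Hyperflächen in Sphären. *Mathematische Annalen* 1980; **251**:57–71.
7. Tkachev VG. A generalization of Cartan's theorem on isoparametric cubics. *Proceedings of the American Mathematical Society* 2010; **138**:2889–2895.
8. Tkachev VG. Non-isoparametric solutions of the eikonal equation. *ArXiv* 1009.1842, 2010.
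9. Tkachev VG. A note on isoparametric polynomials. *ArXiv* 1209.0155, 2012.
10. Wang QM. Isoparametric functions on Riemannian manifolds. I. *Mathematische Annalen* 1987; **277**:639–646.
11. Bochnak J, Coste M, Roy MF. *Real Algebraic Geometry*. Springer: Berlin, 1998.
12. Cecil TE, Ryan PJ. *Geometry of Hypersurfaces*. Springer: New York, 2015.
13. Krasnov Y, Tkachev VG. Variety of idempotents in nonassociative algebras. *ArXiv* 1801.00617, 2018.
14. Gordan P, Noether M. Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. *Mathematische Annalen* 1876; **10**:547–568.
15. Ferus D, Karcher H, Münzner HF. Cliffordalgebren und neue isoparametrische Hyperflächen. *Mathematische Zeitschrift* 1981; **177**:479–502.
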